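# A short proof and the exact range of the Gini factor model convergence rate

Claude

*Autonomous unpublished manuscript*

**Public summary**

- A short, elementary argument bounds the error of the Gini estimator of the common component in an elliptical factor model with strong factors and bounded idiosyncratic scatter.
- In this model, it gives the rate $1/N+1/T$ stated by Zhu and Shu in every case where that rate is true, including all cases with bounded variances.
- The rate is false under the published assumptions alone. It fails for multivariate $t_2$ data when $T=O(N)$.

**Abstract:** The Gini covariance matrix has been proposed for factor estimation from heavy-tailed returns. For $T$ independent observations of an $N$-dimensional elliptical factor model with strong factors and bounded idiosyncratic scatter, Zhu and Shu state that the squared error per coordinate of the estimated common component is $O_p(1/N+1/T)$, with no moment condition. Under exactly their assumptions, we give a short proof of the bound $O_p(1/N+\rho_t^2/T_*)$. Here $\rho_t$ is the normalized radius of the observation and $T_*$ is an effective sample size computed from the radii. The proof uses three moment estimates and one perturbation inequality, all proved here. It yields the stated rate whenever $\rho_t^2/T_*=O_p(1/N+1/T)$, in particular when the radii have bounded second moments. We also prove that this condition is necessary, and that the published assumptions do not imply it. Thus the published theorem is false as written, and the short proof covers every instance in which its conclusion holds.

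**Keywords:** effective sample size; elliptical distribution; factor model; Gini covariance matrix

**2020 Mathematics Subject Classification:** 62H25; 62H12

## 1 Introduction

Portfolio selection in a large market requires an estimate of how asset returns move together. Factor models make this feasible by separating a low-rank common component from idiosyncratic noise. Because returns are often heavy-tailed, several authors extract the factors from a robust matrix instead of the sample covariance matrix. Zhu and Shu [1] use the Gini covariance matrix (GCM) of Dang et al. [2]. Their main result, Theorem 1 of Ref. [1], states that under Assumptions 1–3 below, as $\min\{N,T\}\to\infty$, the estimated common component satisfies

$$
\frac1N\|\widehat x_t-x_t\|^2=O_p\Big(\frac1N+\frac1T\Big)\qquad\text{for each }t\le T. \tag{1}
$$

The closest earlier result is that of He et al. [3], who obtain Eq. (1) for the spatial Kendall $\tau$ matrix under essentially the same assumptions. Both papers start from the eigenvectors of a population matrix. They then treat the loadings up to a rotation matrix, the factors, and finally the common component. For classical principal components, Bai and Ng [4] simplified this route. Barigozzi [5] records a very short low-rank argument, which gives consistency but not the sharp rate. Cen et al. [6] obtain Eq. (1) without moments for a different estimator, built from averaged projections.

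The Kendall kernel is bounded, whereas the Gini kernel grows linearly. In fixed dimension, Dang et al. [2] already showed that the influence function of the GCM is unbounded, and they assumed second moments for root-$T$ consistency. This difference matters here: **Eq. (1) is false under Assumptions 1–3 alone.** We therefore prove an error bound that is valid under those assumptions, and show that it gives Eq. (1) whenever Eq. (1) is true.

The simplification comes from conditioning on the radii and comparing the sample GCM directly with a matrix whose range is the loading space. No population eigenvectors are computed. No rotation matrix, factor estimate, distinct-eigenvalue condition or matrix concentration inequality is used. The tools are classical: Hoeffding's variance count for U-statistics [7] and a form of the $\sin\theta$ inequality of Davis and Kahan [8] and Wedin [9]. We prove both in the form needed. The supporting information of Ref. [1] was not available to us, so our comparison is with the route described in its main text.

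Section 2 defines the model and the estimator. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. All proofs are in the Supporting information at the end of this paper. Part S1 is the entire proof of the rate. Parts S2 and S3 serve only to show that its range cannot be enlarged.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_j$ for the $j$th largest eigenvalue. The average over all pairs $1\le i<j\le T$ is denoted by $\operatorname{avg}$. For a positive random $Y$, the relation $X=O_p(Y)$ means that $X/Y$ is bounded in probability. Limits are taken along an arbitrary sequence with $\min\{N,T\}\to\infty$, and $N$ is always sufficiently large. The positive constants $c$ and $C$ may change from line to line and depend only on $m,c_1,\dots,c_4$ below.

## 2 Methodology

### 2.1 Background on the factor model

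The observed returns are

$$
y_t=x_t+\epsilon_t,\qquad x_t=Lf_t,\qquad t=1,\dots,T,
$$

where $L$ is a deterministic $N\times m$ loading matrix and $m$ is fixed and known. Let $P$ be the orthogonal projection onto the column space of $L$, and let $Q=I-P$.

### 2.2 Gini estimation of the common component

Put $K(d)=dd^\top/\|d\|$, with $K(0)=0$. The sample GCM is

$$
G=\operatorname{avg}K(y_i-y_j). \tag{2}
$$

The estimator of Ref. [1] takes $\widehat L$ to be $\sqrt N$ times the $m$ leading eigenvectors of $G$. It obtains $\widehat f_t$ by regressing $y_t$ on $\widehat L$, and sets $\widehat x_t=\widehat L\widehat f_t$. Equivalently,

$$
\widehat x_t=\widehat Py_t, \tag{3}
$$

where $\widehat P$ projects onto those eigenvectors. Ties between eigenvalues are broken by any fixed measurable rule depending on $G$. We write $\widehat Q=I-\widehat P$.

## 3 Theoretical analysis

The following are the assumptions of Ref. [1]. Set $n=N+m$.

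**Assumption 1.** For an $N\times N$ matrix $A$,

$$
\begin{pmatrix}f_t\\ \epsilon_t\end{pmatrix}=\zeta_t\begin{pmatrix}I_m&0\\0&A\end{pmatrix}\frac{g_t}{\|g_t\|}.
$$

The $g_t\sim\mathcal N(0,I_n)$ and the copies $\zeta_t$ of a variable $\zeta\ge0$ are all independent, and $\zeta/\sqrt N=O_p(1)$. The diagonal entries of $\Sigma_\epsilon=AA^\top$ are at most one.

**Assumption 2.** $L^\top L/N\to V$, where $0<c_1\le\lambda_m(V)<\dots<\lambda_1(V)\le c_2$.

**Assumption 3.** The eigenvalues of $\Sigma_\epsilon$ lie in $[c_3,c_4]$, where $c_3>0$.

The law of $\zeta$ may depend on $N$, may have an atom at zero, and need not have any moment. Define the normalized radii, their mean, and the effective sample size by

$$
\rho_t=\frac{\zeta_t}{\sqrt n},\qquad \bar\rho=\frac1T\sum_{s}\rho_s,\qquad T_*=\frac{(\sum_s\rho_s)^2}{\sum_s\rho_s^2}\in[1,T], \tag{4}
$$

with $T_*=1$ if all radii vanish. This is Kish's effective sample size [10], with the radii as weights. We write $\mathbb E_\rho$ and $\mathbb P_\rho$ for expectation and probability given all the radii.

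**Proposition 1.** Under Assumptions 1–3,

$$
\mathbb E_\rho\|\widehat P-P\|^2\le C\Big(\frac1N+\frac1{T_*}\Big).
$$

**Theorem 1.** Under Assumptions 1–3, for each $t\le T$,

$$
\frac1N\|\widehat x_t-x_t\|^2=O_p\Big(\frac1N+\frac{\rho_t^2}{T_*}\Big). \tag{5}
$$

Consequently, Eq. (1) holds whenever

$$
\frac{\rho_t^2}{T_*}=O_p\Big(\frac1N+\frac1T\Big). \tag{6}
$$

Condition (6) holds, in particular, if $\mathbb E\zeta^2=O(N)$.

The condition $\mathbb E\zeta^2=O(N)$ says that the factors have bounded variances. Neither result restricts the ratio $N/T$. The next theorem shows that no proof of Eq. (1) can cover more cases.

**Theorem 2.** Under Assumptions 1–3, Eq. (1) holds if and only if condition (6) holds.

**Remark 1.** Bounds for the loadings and factors are consequences of these results. With $\widehat H=(L^\top L)^{-1}L^\top\widehat L$, we have

$$
\widehat L-L\widehat H=(\widehat P-P)\widehat L,\qquad \widehat H\widehat f_t-f_t=(L^\top L)^{-1}L^\top(\widehat x_t-x_t).
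$$

Hence $N^{-1}\|\widehat L-L\widehat H\|_F^2=O_p(1/N+1/T_*)$, and $\|\widehat H\widehat f_t-f_t\|^2$ obeys the bound (5).

## 4 Examples

Condition (6) fails for standard heavy-tailed models.

**Corollary 1.** Let Assumptions 1–3 hold and let $T=O(N)$. If $\zeta/\sqrt n$ converges in distribution to a variable with infinite second moment, then Eq. (1) is false.

For the multivariate $t_\nu$ distribution, $\zeta^2=\nu\chi_n^2/\chi_\nu^2$ with independent chi-squared variables. If $\nu>2$, then $\mathbb E\zeta^2=n\nu/(\nu-2)$ and Theorem 1 applies. If $\nu\le2$, the limit $\nu/\chi_\nu^2$ of $\zeta^2/n$ has infinite mean. Thus, when $T=O(N)$, Eq. (1) holds for $t_\nu$ data exactly when $\nu>2$. In particular, a finite first moment is not enough.

Even consistency can fail. The next example is verified directly in part S3, without Theorem 2. The same radial law appears in Remark 4 of Ref. [6], as a law with no moments that satisfies $\zeta/\sqrt N=O_p(1)$.

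**Example 1.** Take $m=1$, $L=\mathbf 1$ (the vector of ones), $A=I_N$, $T=N$, and $\zeta=\sqrt n\,e^{1/U}$ with $U$ uniform on $(0,1)$. Assumptions 1–3 hold, but $N^{-1}\|\widehat x_t-x_t\|^2$ does not tend to zero in probability.

## 5 Conclusions

Under the assumptions of Zhu and Shu, the error bound for the Gini estimator follows from three conditional moment estimates and one perturbation inequality. The bound involves the effective sample size $T_*$ in place of $T$. It gives the rate $1/N+1/T$ precisely when that rate is true. The published theorem is therefore corrected by adding condition (6), for which $\mathbb E\zeta^2=O(N)$ suffices.

## Supporting information

### S1 Lemmas and proofs of Proposition 1 and Theorem 1

Let $B=(L,A)$ and $w_t=\sqrt n\,g_t/\|g_t\|$, so that $y_t=\rho_tBw_t$. The $w_t$ are independent of the radii and uniform on the sphere of radius $\sqrt n$. A generic copy $w$ satisfies

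$$
\mathbb Ew=0,\qquad \mathbb Eww^\top=I,\qquad \mathbb E|a^\top w|\ge\sqrt{2/\pi}\,\|a\|.
$$

The last bound follows from $\mathbb E|a^\top g_t|=\mathbb E|a^\top w|\,\mathbb E\|g_t\|/\sqrt n\le\mathbb E|a^\top w|$. Assumptions 2 and 3 give

$$
\|B\|_F\le C\sqrt N,\qquad \|QB\|=\|QA\|\le C,\qquad \|B^\top u\|\ge c\sqrt N\ \text{ for unit }u=Pu.
$$

Put $\bar G=\mathbb E_\rho G$. This matrix exists whatever the tails of $\zeta$.

**Lemma 1.** The following bounds hold:

(i) $u^\top\bar Gu\ge c\sqrt N\,\bar\rho$ for every unit vector $u=Pu$;

(ii) $\|Q\bar G\|\le C\bar\rho$;

(iii) $\mathbb E_\rho\|G-\bar G\|_F^2\le CN\bar\rho^2/T_*$.

**Proof.** For a pair $i<j$, write $d=y_i-y_j$ and $r=\rho_i+\rho_j$. Then $\operatorname{avg}r=2\bar\rho$, and pairs with $r=0$ contribute nothing.

(i) Jensen's inequality gives $\mathbb E_\rho|u^\top d|\ge\max(\rho_i,\rho_j)\,\mathbb E|u^\top Bw|\ge c\sqrt Nr$. Also $\mathbb E_\rho\|d\|\le r\|B\|_F\le C\sqrt Nr$. By Cauchy–Schwarz,

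$$
\mathbb E_\rho\frac{(u^\top d)^2}{\|d\|}\ge\frac{(\mathbb E_\rho|u^\top d|)^2}{\mathbb E_\rho\|d\|}\ge c\sqrt Nr.
$$

Average over the pairs.

(ii) For unit vectors $u,v$, we have $\mathbb E_\rho|u^\top QK(d)v|\le\mathbb E_\rho|u^\top Qd|\le r\|QB\|\le Cr$. Average over the pairs.

(iii) Given the radii, terms of Eq. (2) indexed by disjoint pairs are independent. Each pair meets $2T-3$ pairs, including itself, which is a fraction at most $4/T$ of all pairs. Bound each remaining covariance by the mean of the two variances. Since $\|K(d)\|_F=\|d\|$,

$$
\mathbb E_\rho\|G-\bar G\|_F^2\le\frac4T\operatorname{avg}\mathbb E_\rho\|d\|^2=\frac{8\|B\|_F^2}{T^2}\sum_s\rho_s^2=\frac{8\|B\|_F^2\,\bar\rho^2}{T_*}.\qquad\square
$$

Any two orthogonal projections $P,\widehat P$ of rank $m$ satisfy

$$
\|\widehat P-P\|^2\le\|\widehat P-P\|_F^2=2m-2\operatorname{tr}(P\widehat P)=2\|P\widehat Q\|_F^2\le2m\|P\widehat Q\|^2. \tag{7}
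$$

**Lemma 2.** Let $M=PM$ be an $N\times N$ matrix with $\|M^\top u\|\ge\sigma>0$ for all unit $u=Pu$. Then $\|\widehat P-P\|\le C\|G-M\|/\sigma$.

**Proof.** Since $M$ has rank at most $m$, it annihilates a unit vector in the span of the $m+1$ leading eigenvectors of $G$. As $G$ is positive semidefinite, it follows that $\|G\widehat Q\|=\lambda_{m+1}(G)\le\|G-M\|$. Therefore

$$
\sigma\|P\widehat Q\|\le\|M^\top P\widehat Q\|=\|M^\top\widehat Q\|\le\|G\widehat Q\|+\|G-M\|\le2\|G-M\|.
$$

Apply Eq. (7). $\square$

**Proof of Proposition 1.** If $\bar\rho=0$, then $T_*=1$ and the bound is trivial. Otherwise take $M=P\bar G$. For unit $u=Pu$, we have $\|M^\top u\|=\|\bar Gu\|\ge c\sqrt N\bar\rho$ by Lemma 1(i). Since $G-M=Q\bar G+(G-\bar G)$, Lemma 2 and Lemma 1(ii), (iii) give

$$
\mathbb E_\rho\|\widehat P-P\|^2\le C\,\frac{\bar\rho^2+N\bar\rho^2/T_*}{N\bar\rho^2}=C\Big(\frac1N+\frac1{T_*}\Big).\qquad\square
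$$

**Proof of Theorem 1.** By Eq. (3),

$$
\widehat x_t-x_t=(\widehat P-P)y_t+P\epsilon_t.
$$

Here $\mathbb E_\rho\|y_t\|^2\le CN\rho_t^2$ and $\mathbb E_\rho\|P\epsilon_t\|^2=\rho_t^2\operatorname{tr}(P\Sigma_\epsilon)\le C\rho_t^2$. Cauchy–Schwarz and Proposition 1 yield

$$
\mathbb E_\rho\frac{\|\widehat x_t-x_t\|}{\sqrt N}\le C\rho_t\Big(\frac1N+\frac1{T_*}\Big)^{1/2}.
$$

Markov's inequality and $\rho_t=O_p(1)$ prove Eq. (5), and hence Eq. (1) under condition (6). Finally, $T_*$ is symmetric in the radii, so

$$
\mathbb E\frac{\rho_t}{\sqrt{T_*}}=\mathbb E\frac{\bar\rho}{\sqrt{T_*}}=\frac1T\,\mathbb E\Big(\sum_s\rho_s^2\Big)^{1/2}\le\Big(\frac{\mathbb E\zeta^2}{nT}\Big)^{1/2}.
$$

Thus $\mathbb E\zeta^2=O(N)$ implies condition (6). $\square$

### S2 Proof of Theorem 2

We first show that the term $1/T_*$ in Proposition 1 is attained. The method is a moment argument of Paley–Zygmund type.

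**Lemma 3.** If $\bar\rho>0$, then $\mathbb P_\rho\{\|\widehat P-P\|+N^{-1/2}\ge cT_*^{-1/2}\}\ge c$.

**Proof.** The radii are fixed throughout, and we omit the subscript $\rho$. Let $e$ and $a$ be a leading pair of left and right unit singular vectors of $L$, and put $p=(a^\top,0)^\top\in\mathbb R^n$. Then

$$
Pe=e,\qquad QBp=0,\qquad B^\top e=\|L\|p+b\quad\text{with }\|b\|\le C.
$$

Define $h(w)=(p^\top w)QBw$, which has mean $QBp=0$. We use the spherical moments $\mathbb E(p^\top w)^4\le3$ and $\mathbb E(p^\top w)^2(q^\top w)^2=n\|q\|^2/(n+2)$ for $q\perp p$. Together with $\|QBw\|\le C\sqrt N$ and $\|QB\|_F^2\ge c_3(N-m)$, they give

$$
\mathbb E\|h(w)\|^2=\frac n{n+2}\|QB\|_F^2\ge cN,\qquad \mathbb E\|h(w)\|^4\le CN^2. \tag{8}
$$

*Step 1: one direction.* Let $\kappa=\mathbb E\langle QK(Bw)e,h(w)\rangle$. Then

$$
\kappa=\|L\|\,\mathbb E\frac{\|h(w)\|^2}{\|Bw\|}+\mathbb E\frac{\|QBw\|^2(b^\top w)(p^\top w)}{\|Bw\|}.
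$$

By Cauchy–Schwarz and Eq. (8), the first expectation is at least

$$
\frac{(\mathbb E\|h(w)\|^2)^2}{\mathbb E[\|h(w)\|^2\|Bw\|]}\ge\frac{cN^2}{N^{3/2}}=c\sqrt N.
$$

The second is at most $C\sqrt N$ in absolute value, because $\|QBw\|^2/\|Bw\|\le\|QBw\|\le C\sqrt N$. Since $\|L\|\ge c\sqrt N$, we obtain $\kappa\ge cN$ for large $N$.

*Step 2: one pair.* Suppose $r=\rho_i+\rho_j>0$, and put

$$
z=\rho_iw_i-\rho_jw_j,\qquad S=\rho_iw_iw_i^\top+\rho_jw_jw_j^\top,\qquad w=\sqrt n\,z/\|z\|.
$$

By orthogonal invariance, $w$ is uniform on the sphere of radius $\sqrt n$ and independent of $\|z\|$. For the same reason,

$$
\mathbb E[S\mid z]=\alpha ww^\top+\beta I,
$$

where $\alpha,\beta$ are functions of $\|z\|$. Taking traces gives $\alpha+\beta=r$. With $v=z/\|z\|$, Cauchy–Schwarz gives

$$
\|z\|^2=(\rho_iv^\top w_i-\rho_jv^\top w_j)^2\le r\,v^\top Sv,
$$

so $n\alpha+\beta\ge\|z\|^2/r$. Hence $(n-1)\alpha\ge\|z\|^2/r-r$. Moreover, $\|z\|\le\sqrt nr$ and $\mathbb E\|z\|^3\ge(\mathbb E\|z\|^2)^{3/2}\ge(nr^2/2)^{3/2}$. It follows that $\mathbb E[\alpha\|z\|]\ge c\sqrt nr^2$.

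Now $K(y_i-y_j)=n^{-1/2}\|z\|K(Bw)$. Also $\rho_ih(w_i)+\rho_jh(w_j)=QBSp$, whose mean given $z$ is $\alpha h(w)$. Therefore

$$
\mathbb E\big\langle QK(y_i-y_j)e,\ \rho_ih(w_i)+\rho_jh(w_j)\big\rangle=n^{-1/2}\,\mathbb E[\alpha\|z\|]\,\kappa\ge cNr^2. \tag{9}
$$

*Step 3: the whole sample.* Set $R^2=\sum_s\rho_s^2$, so that $R/T=\bar\rho/\sqrt{T_*}$, and define

$$
Z=\frac{T}{\sqrt NR}\,Q(G-\bar G)e,\qquad W=\frac1{\sqrt NR}\sum_s\rho_sh(w_s).
$$

The summands of $W$ are independent and centered. Only those with $s\in\{i,j\}$ correlate with $K(y_i-y_j)$. Since $\operatorname{avg}r^2\ge2R^2/T$, Eq. (9) gives $\mathbb E\langle Z,W\rangle\ge c$.

Lemma 1(iii) gives $\mathbb E\|Z\|^2\le C$. Expanding the fourth power and using Eq. (8) gives $\mathbb E\|W\|^4\le3\,\mathbb E\|h(w)\|^4/N^2\le C$. By Hölder's inequality, for every $\eta>0$,

$$
c\le\mathbb E\langle Z,W\rangle\le C\eta+C\,\mathbb P(\|Z\|>\eta)^{1/4}.
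$$

Thus $\mathbb P(\|Z\|>\eta)\ge c$ for a small constant $\eta$.

We also have $\mathbb E\|G\|\le\operatorname{avg}\mathbb E\|y_i-y_j\|\le C\sqrt N\bar\rho$. By Markov's inequality with a large enough constant, the events $\|Z\|>\eta$ and $\|G\|\le C\sqrt N\bar\rho$ hold together with probability at least $c$.

Since $\widehat QG\widehat P=0$, we can write $QGP=(Q-\widehat Q)GP+\widehat QG(P-\widehat P)$. Hence $\|QGe\|\le2\|G\|\,\|\widehat P-P\|$. When both events hold, Lemma 1(ii) gives

$$
\frac{\eta\sqrt N\bar\rho}{\sqrt{T_*}}\le\|QGe\|+\|Q\bar Ge\|\le C\sqrt N\bar\rho\,\big(\|\widehat P-P\|+N^{-1/2}\big).\qquad\square
$$

**Proof of Theorem 2.** Sufficiency is part of Theorem 1. For necessity, assume Eq. (1) and put $\delta=(1/N+1/T)^{1/2}$. By exchangeability we may take $t=1$, and Eq. (1) holds at every fixed index $s$. Since $\widehat Qx_s=\widehat Q(x_s-\widehat x_s)$, we have $\|\widehat Qx_s\|=O_p(\sqrt N\delta)$.

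Fix $k\ge m$. Let $J$ index the $m$ largest of $\rho_1,\dots,\rho_k$, with ties broken by index, and let $\rho_{(m)}=\min_{s\in J}\rho_s$. The matrix with columns $x_s$, $s\in J$, is

$$
X=L\,\Omega\operatorname{diag}(\rho_s)_{s\in J},
$$

where the columns of $\Omega$ consist of the first $m$ coordinates of the $w_s$, $s\in J$.

The set $J$ depends only on the radii. So $\Omega$ converges in distribution to an $m\times m$ standard Gaussian matrix, and $\|\Omega^{-1}\|=O_p(1)$. By Eq. (7) and Assumption 2,

$$
\rho_{(m)}\|\widehat P-P\|\le\frac{C\rho_{(m)}\|\widehat QL\|}{\sqrt N}\le\frac{C\|\widehat QX\|\,\|\Omega^{-1}\|}{\sqrt N}=O_p(\delta).
$$

Exchangeability gives $\mathbb P(\rho_1>\rho_{(m)})\le(m-1)/k$, and $k$ is arbitrary. Hence $\rho_1\|\widehat P-P\|=O_p(\delta)$. As $\rho_1=O_p(1)$, the variable

$$
D=\rho_1\big(\|\widehat P-P\|+N^{-1/2}\big)
$$

is also $O_p(\delta)$. By Lemma 3, for every $\tau>0$,

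$$
c\,\mathbb P\big(\rho_1T_*^{-1/2}>\tau\delta\big)\le\mathbb P(D>c\tau\delta).
$$

The upper limit of the right side tends to zero as $\tau\to\infty$. This is condition (6). $\square$

### S3 Proofs of Corollary 1 and Example 1

**Proof of Corollary 1.** Let $\rho_\infty$ be the limiting variable and put $q=T^{-1}\sum_s\rho_s^2$. For fixed $\tau$, we have $q\ge T^{-1}\sum_s\min(\rho_s^2,\tau)$. By Chebyshev's inequality, this average converges in probability to $\mathbb E\min(\rho_\infty^2,\tau)$. Letting $\tau\to\infty$ shows that $q\to\infty$ in probability.

Let $\pi_\tau$ be the fraction of radii exceeding $\tau$. Cauchy–Schwarz gives $\bar\rho\le\tau+\sqrt{q\pi_\tau}$, so

$$
\sqrt{T_*/T}=\bar\rho/\sqrt q\le\tau/\sqrt q+\sqrt{\pi_\tau}.
$$

By tightness, $\mathbb E\pi_\tau=\mathbb P(\rho_1>\tau)$ is uniformly small for large $\tau$. Hence $T_*/T\to0$ in probability. Since $\rho_t>1$ with probability bounded away from zero, $T\rho_t^2/T_*$ is not $O_p(1)$. When $T=O(N)$, this contradicts condition (6), and Theorem 2 applies. $\square$

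**Proof of Example 1.** Assumptions 1–3 are immediate. Let $j$ index the largest radius. The two smallest of $T$ uniform variables, multiplied by $T$, converge jointly in distribution to almost surely distinct positive limits. So the logarithm of the ratio of the two largest radii is of exact order $T=N$ in probability. In particular, $\max_{s\ne j}\rho_s=o_p(N^{-2}\rho_j)$.

Write $w_j=(\gamma_N,\xi^\top)^\top$, so that $y_j=\rho_j(\gamma_N\mathbf 1+\xi)$. The index $j$ is independent of the directions. Hence $\gamma_N$ converges in distribution to $\gamma\sim\mathcal N(0,1)$, $\|\xi\|^2/N\to1$ in probability, and $\mathbf 1^\top\xi=O_p(\sqrt N)$. Thus $\|y_j\|$ is of exact order $\sqrt N\rho_j$ in probability. Since $\|y_s\|\le n\rho_s$ for every $s$,

$$
\max_{s\ne j}\|y_s\|=o_p(\|y_j\|/T).
$$

Put $u=y_j/\|y_j\|$. Separating the $T-1$ pairs that contain $j$ in Eq. (2) gives, in spectral norm,

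$$
\frac{T}{2\|y_j\|}\,G=uu^\top+o_p(1).
$$

Lemma 2 is deterministic, so it applies to this matrix with $uu^\top$ in place of both $M$ and $P$. It gives $\widehat P=uu^\top+o_p(1)$. Consequently,

$$
\frac{\|\widehat Q\mathbf 1\|^2}{N}=1-\frac{(u^\top\mathbf 1)^2}{N}+o_p(1)\ \xrightarrow{d}\ \frac1{1+\gamma^2}.
$$

Finally,

$$
\frac1N\|\widehat x_t-x_t\|^2\ge\frac1N\|\widehat Qx_t\|^2=f_t^2\cdot\frac{\|\widehat Q\mathbf 1\|^2}{N}.
$$

Each factor on the right converges in distribution to an almost surely positive variable. Their product therefore does not tend to zero in probability. $\square$
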